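\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Toehold Purchase Problem]{Toehold Purchase Problem:\\ A short proof and corrected bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor bids for a firm with $2n+1$ one-share owners, who respond with symmetric mixed strategies. Banakh, Banakh, Vovk and Trisch showed that buying one share in advance, at the optimal no-toehold price, leaves the expected profit unchanged and raises the probability of takeover by about $1/(2\sqrt{\pi n})$. We give a short proof of this result, with explicit bounds on the prices, probabilities and profits for all $n\ge1$. Of the ten bounds in their theorem, six are obtained in a stronger form. The other four are false as printed, and we correct them. The proof uses only elementary probability, calculus and Wallis' formula.
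\end{abstract}
\maketitle

\section{Introduction}

A toehold is a stake that an investor acquires in a firm before making a tender offer for it. Grossman and Hart \cite{GH80} observed that small shareholders can free-ride on a takeover by keeping their shares. Bagnoli and Lipman \cite{BL88} showed that with finitely many shareholders the investor can still profit, because each of them may be pivotal; see also Holmstr\"om and Nalebuff \cite{HN92}. Banakh, Banakh, Vovk and Trisch \cite{BBVT} added a one-share toehold to the model of \cite{BL88}. They compared the tendering probabilities $\sigma_i$, prices $X_i$, takeover probabilities $P_i$ and expected profits $\Pi_i$ without a toehold ($i=0$) and with one ($i=1$). Their main result is that
$$\sigma_0=\sigma_1,\qquad \Pi_0=\Pi_1,\qquad P_0<P_1,\qquad X_0<X_1,$$
together with two-sided bounds on $X_i,P_i,\Pi_i$. Their proof, the only one we know, rearranges binomial sums, converts them to incomplete beta functions, and estimates five quantities using four lemmas, including a refined Stirling formula. The two inequalities are then deduced from the estimates.

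Our proof rests on two observations. First, conditioning on one shareholder shows that $X_1$, $P_0$ and $P_1$ exceed $X_0$ by explicit multiples of the probability of a tie. This gives the comparison with no estimates at all (Theorems~\ref{t0} and \ref{t1} in Section~2). Second, subtracting the derivatives of the two profit functions expresses $\frac12-X_0$ as a single positive integral, for which Bernoulli's inequality is accurate enough (Theorems~\ref{formulas} and \ref{bounds} in Section~3). Conclusions are drawn in Section~4.

Our theorems are numbered like their counterparts in \cite{BBVT}. Four of the ten inequalities of \cite[Theorem 4]{BBVT} and two of the four in \cite[Corollary 1]{BBVT} are false as printed. Remark~\ref{compare} gives counterexamples and checks that our bounds imply all the others.

Several ingredients are not new. Theorem~\ref{t0} goes back to \cite{BL88}, and computing profit as total surplus minus the shareholders' payoffs is customary in this literature. The factored derivative of the toehold profit appears in \cite{BBVT}, and the values of $P_1-X_0$ and $X_1-X_0$ can be read off from Theorem~3 there. Lemma~\ref{wallis} is a Wallis-type inequality proved by the classical monotonicity argument; see Chen and Qi \cite{CQ05} and Brent \cite{B16} for related and finer bounds.

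\section{Models}

We recall the setting of \cite{BBVT}. Let $n\ge1$ and $m=2n+1$. Each of $m$ shareholders owns one share. A share is worth $1$ if the investor $\mathbf B$ collects at least $n+1$ shares, and $0$ otherwise. The investor names a price and must buy every share tendered at that price. Shareholders tender independently with a common probability $s\in(0,1)$. In equilibrium each is indifferent between selling and keeping her share, so the price equals the probability that the takeover succeeds without her. The investor chooses the most profitable of these equilibria.

Suppose that $\mathbf B$ holds $i\in\{0,1\}$ shares before the offer. Let $x_i(s)$ be the equilibrium price, $p_i(s)$ the probability of takeover, and $g_i(s)$ the expected worth of his final holding minus his expected payments in the offer. All shares together have expected worth $mp_i$. By indifference, each of the $m-i$ shareholders receiving the offer has expected payoff $x_i$. The investor gets the rest:
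\begin{equation}\label{surplus}
g_i=mp_i-(m-i)x_i.
\end{equation}

Fix a shareholder $\mathbf A$, and let $S$ count those of the other $2n$ who tender. Put
$$T(s)=\Pr(S>n),\qquad b(s)=\Pr(S=n)=\binom{2n}{n}s^n(1-s)^n,\qquad q(s)=\frac{b(s)}{s(1-s)}.$$
Then
\begin{equation}\label{der}
b'=n(1-2s)q,\qquad T'=nsq.
\end{equation}
For the second formula, note that $\frac{d}{ds}\Pr(S=k)=d_k-d_{k+1}$, where $d_k=k\Pr(S=k)/s$. So $T'$ telescopes to $d_{n+1}=nsq$. Finally, put
$$\sigma=\frac{n+1}{2n+1},\qquad \beta=b(\sigma)=\binom{2n}{n}\frac{n^n(n+1)^n}{(2n+1)^{2n}}.$$

\smallskip
$\mathbf 0.$ In the {\em no-toehold strategy} the offer goes to all $m$ shareholders. The takeover succeeds when $S>n$, or when $S=n$ and $\mathbf A$ tenders. Together with (\ref{surplus}), this gives
$$x_0=T,\qquad p_0=T+sb,\qquad g_0=msb.$$
By (\ref{der}),
\begin{equation}\label{g0}
g_0'=ms\,(n+1-ms)\,q,
\end{equation}
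which is positive for $s<\sigma$ and negative for $s>\sigma$. This proves:

\begin{theorem}\label{t0}
Under the no-toehold strategy, the unique optimal tendering probability is $\sigma_0=\sigma$. The corresponding price, probability of takeover and expected profit are
$$X_0=T(\sigma),\qquad P_0=X_0+\sigma\beta,\qquad \Pi_0=(n+1)\beta.$$
\end{theorem}

$\mathbf 1.$ In the {\em toehold strategy} $\mathbf B$ first buys the share of $\mathbf A$, who is assumed to sell it for $X_0$. He then makes an offer to the other $2n$ shareholders, so his expected profit is $g_1-X_0$. The takeover succeeds when $S\ge n$. At least $n$ shareholders other than a given one tender exactly when $S>n$, or when $S=n$ and she is among the $n$ who refuse. By symmetry the latter event has probability $b/2$. Hence
$$x_1=T+\tfrac12b,\qquad p_1=T+b,\qquad g_1=T+(n+1)b.$$
By (\ref{der}),
\begin{equation}\label{g1}
g_1'=n\,(n+1-ms)\,q.
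\end{equation}
So the unique maximum is again at $\sigma$, where $g_1-X_0=(n+1)\beta$. This proves:

\begin{theorem}\label{t1}
Under the toehold strategy, the unique optimal tendering probability is $\sigma_1=\sigma=\sigma_0$, and
$$X_1=X_0+\tfrac12\beta,\qquad P_1=X_0+\beta,\qquad \Pi_1=(n+1)\beta=\Pi_0.$$
In particular,
$$P_1-P_0=\frac{n}{2n+1}\,\beta>0,\qquad X_1-X_0=\frac\beta2>0.$$
\end{theorem}

The binomial sums in \cite[Theorems 1 and 2]{BBVT} are the probabilities $x_i(\sigma)$ and $p_i(\sigma)$ written out term by term.

\subsection{Three shareholders}
For $n=1$ we have $\sigma=\frac23$ and $X_0=\beta=\frac49$. Thus $X_1=\frac23$, $P_0=\frac{20}{27}$ and $P_1=\Pi_0=\Pi_1=\frac89$, as in \cite{BBVT}.

\section{Explicit expressions and bounds for the parameters}

By Theorems~\ref{t0} and \ref{t1}, only $\Pi_0$ and $X_0$ need to be estimated. Write $a_n=4^{-n}\binom{2n}{n}$.

\begin{theorem}\label{formulas}
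For every $n\ge1$,
\begin{align*}
\Pi_0&=(n+1)\,a_n\Big(1+\frac1{4n(n+1)}\Big)^{-n},\\
\frac12-X_0&=\frac{a_n}{2m}\int_0^1(1-v^2)\Big(1-\frac{v^2}{m^2}\Big)^{n-1}dv.
\end{align*}
\end{theorem}

\begin{proof}
The first formula follows from $m^2=4n(n+1)+1$. For the second, consider $g_1-g_0=T+(n+1-ms)b$. At $s=\sigma$ it equals $X_0$. At $s=\frac12$ it equals $\Pr(S>n)+\frac12\Pr(S=n)$, which is $\frac12$ by symmetry. Subtracting (\ref{g1}) from (\ref{g0}) and integrating, we get
$$\frac12-X_0=\int_{1/2}^{\sigma}(ms-n)(n+1-ms)\,q(s)\,ds.$$
Substitute $s=\frac12+\frac v{2m}$. The three factors become $\frac{1+v}2$, $\frac{1-v}2$ and $4a_n(1-v^2/m^2)^{n-1}$.
\end{proof}

\begin{remark}
The integral formulas of \cite[Theorem 3]{BBVT} are not needed below, but they follow in the same way. By (\ref{der}) we have $p_0'=mb$ and $x_1'=nq/2$, and $p_0(\frac12)=x_1(\frac12)=\frac12$. Integration with $s=\frac{1+t}2$ gives
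$$P_0=\frac12+\frac{ma_n}2\int_0^{1/m}(1-t^2)^n\,dt,\qquad X_1=\frac12+na_n\int_0^{1/m}(1-t^2)^{n-1}dt.$$
The others are $X_0=X_1-\beta/2$ and $P_1=X_1+\beta/2$, with $\beta=a_n(1-m^{-2})^n$.
\end{remark}

\begin{theorem}\label{bounds}
For every $n\ge1$,
\begin{gather*}
-\frac1{6n}+\frac1{16n^2}<\sqrt{\pi n}\,\Big(X_0-\frac12\Big)<-\frac1{6n}+\frac9{80n^2},\\
\frac12-\frac{17}{48n}+\frac{17}{128n^2}<\sqrt{\pi n}\,\Big(X_1-\frac12\Big)<\frac12-\frac{17}{48n}+\frac{67}{240n^2},\\
\frac12-\frac5{48n}-\frac1{64n^2}<\sqrt{\pi n}\,\Big(P_0-\frac12\Big)<\frac12-\frac5{48n}+\frac7{90n^2},\\
1-\frac{13}{24n}+\frac{13}{64n^2}<\sqrt{\pi n}\,\Big(P_1-\frac12\Big)<1-\frac{13}{24n}+\frac{107}{240n^2},\\
n+\frac58-\frac3{32n}<\sqrt{\pi n}\;\Pi_0=\sqrt{\pi n}\;\Pi_1<n+\frac58-\frac1{24n}.
\end{gather*}
\end{theorem}

The same computation bounds the two differences.

\begin{corollary}\label{diff}
For every $n\ge1$,
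\begin{gather*}
\frac12-\frac7{16n}+\frac1{6n^2}<\sqrt{\pi n}\,(P_1-P_0)<\frac12-\frac7{16n}+\frac5{12n^2},\\
\frac12-\frac3{16n}+\frac9{64n(n+1)}<\sqrt{\pi n}\,(X_1-X_0)<\frac12-\frac3{16n}+\frac1{6n(n+1)}.
\end{gather*}
\end{corollary}

We need one lemma. Put $c_n=\sqrt{\pi n}\,a_n$. Wallis' formula states that $c_n\to1$.

\begin{lemma}\label{wallis}
For every $n\ge1$ we have $1-\frac1{8n}<c_n<\frac{8n}{8n+1}$.
\end{lemma}

\begin{proof}
Call the two bounds $l_n$ and $u_n$. Then
$$\frac{l_{n+1}}{l_n}=1+\frac1{8n^2+7n-1},\qquad \frac{c_{n+1}^2}{c_n^2}=1+\frac2{8n^2+8n},\qquad \frac{u_{n+1}}{u_n}=1+\frac1{8n^2+9n}.$$
Since $1+\frac2z<(1+\frac1z)^2<1+\frac2{z-1}$ for $z>1$, we get $u_{n+1}/u_n<c_{n+1}/c_n<l_{n+1}/l_n$. Thus $c_n/u_n$ strictly increases and $c_n/l_n$ strictly decreases, and both tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounds} and Corollary~\ref{diff}]
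Define $\delta$ and $\xi$, depending on $n$, by
$$\sqrt{\pi n}\,\Pi_0=n+\frac58-\frac\delta n,\qquad \sqrt{\pi n}\,\Big(X_0-\frac12\Big)=-\frac1{6n}+\frac\xi{n^2}.$$

1. {\em The profit.} For $y>0$, Taylor's formula gives $1-ny<(1+y)^{-n}<1-ny+\frac{n(n+1)}2y^2$. Take $y=\frac1{4n(n+1)}$. By Theorem~\ref{formulas} and Lemma~\ref{wallis},
$$\Big(1-\frac1{8n}\Big)\Big(n+\frac34\Big)<\sqrt{\pi n}\,\Pi_0<\frac{8n}{8n+1}\Big(n+\frac34+\frac1{32n}\Big).$$
The left side is $n+\frac58-\frac3{32n}$, and the right side is $n+\frac58-\frac3{8(8n+1)}$. As $8n+1\le9n$, we obtain $\frac1{24}<\delta<\frac3{32}$.

\smallskip
2. {\em The price $X_0$.} For $0\le v\le1$, Bernoulli's inequality gives $1-\frac{v^2}{4n}\le(1-\frac{v^2}{m^2})^{n-1}\le1$. So the integral in Theorem~\ref{formulas} lies between $\frac23(1-\frac1{20n})$ and $\frac23$, that is,
$$c_n\,\frac{2n}{2n+1}\Big(1-\frac1{20n}\Big)\le1-\frac{6\xi}n\le c_n\,\frac{2n}{2n+1}.$$
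By Lemma~\ref{wallis}, the left side exceeds $(1-\frac1{8n})(1-\frac1{2n})(1-\frac1{20n})>1-\frac{27}{40n}$. The right side is less than $\frac{8n}{8n+1}\cdot\frac{2n}{2n+1}<1-\frac5{8n+5}<1-\frac3{8n}$. Hence $\frac1{16}<\xi<\frac9{80}$.

\smallskip
3. {\em The other parameters.} Since $\beta=\Pi_0/(n+1)$ and $\sigma\beta=\Pi_0/(2n+1)$, step 1 gives
\begin{align*}
\sqrt{\pi n}\,\beta&=1-\frac3{8n}+\frac\mu{n^2},&\mu&=\frac n{n+1}\Big(\frac38-\delta\Big)\in\Big(\frac9{64},\frac13\Big),\\
\sqrt{\pi n}\,\sigma\beta&=\frac12+\frac1{16n}-\frac\nu{n^2},&\nu&=\frac n{2n+1}\Big(\frac1{16}+\delta\Big)\in\Big(\frac5{144},\frac5{64}\Big).
\end{align*}
Insert these into $X_1=X_0+\beta/2$, $P_0=X_0+\sigma\beta$ and $P_1=X_0+\beta$. The coefficients of $n^{-2}$ are $\xi+\mu/2$, $\xi-\nu$ and $\xi+\mu$, and combining the endpoints of the intervals proves the theorem. For $P_1-P_0=\beta-\sigma\beta$ the coefficient is $\mu+\nu\in(\frac16,\frac5{12})$. For $X_1-X_0=\beta/2$ the last term is $\frac{3/8-\delta}{2n(n+1)}$, where $\frac9{32}<\frac38-\delta<\frac13$. This proves the corollary.
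\end{proof}

\begin{remark}\label{compare}
We compare these bounds with those in the arXiv text of \cite{BBVT}, normalized as above. Theorem~\ref{bounds} strengthens six inequalities of \cite[Theorem 4]{BBVT}. In four of them only the coefficient of $n^{-2}$ changes: it is printed there as $-\frac1{64}$ and $\frac5{24}$ for $X_0$, as $\frac6{16}$ in the upper bound for $P_0$, and as $\frac3{16}$ in the lower bound for $P_1$. The other two are the profit bounds $n+\frac58-\frac1{4n}$ and $n+\frac58-\frac1{24n}+\frac1{3n^2}$. The remaining four inequalities are false.
\begin{itemize}
\item The upper bound $\frac12-\frac5{16n}+\frac1{12n^2}$ for $X_1$ fails at $n=1$, since $\frac{\sqrt\pi}6>0.29>\frac{13}{48}$.
\item The lower bound $\frac12-\frac5{16n}+\frac1{48n^2}$ for $X_1$ exceeds our upper bound for all $n\ge7$.
\item The lower bound $\frac12-\frac5{48n}+\frac1{16n^2}$ for $P_0$ fails at $n=1$, since $\frac{13\sqrt\pi}{54}<0.43<\frac{11}{24}$.
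\item The upper bound $1-\frac{13}{24n}+\frac1{4n^2}$ for $P_1$ fails at $n=2$, where $P_1=\frac{513}{625}$ and $\sqrt{2\pi}\,(P_1-\frac12)>0.8>\frac{19}{24}$.
\end{itemize}
In \cite[Corollary 1]{BBVT}, the upper bound $\frac12-\frac{31}{48n}+\frac3{16n^2}$ for $P_1-P_0$ contradicts Corollary~\ref{diff} for every $n$. The lower bound $\frac12-\frac7{48n}-\frac3{16n^2}$ for $X_1-X_0$ does so for $n\ge9$. The other two bounds there, $\frac12-\frac{31}{48n}-\frac3{16n^2}$ and $\frac12-\frac7{48n}+\frac1{24n^2}$, follow from ours, the latter because $\frac1{6n(n+1)}\le\frac{n+1}{24n^2}$.
\end{remark}

\section{Conclusion}

In this model the tie probability $\beta\sim1/\sqrt{\pi n}$ governs the whole comparison. Either strategy earns $(n+1)\beta\sim\sqrt{n/\pi}$. The toehold adds exactly $\beta/2$ to the tender price and exactly $n\beta/(2n+1)$ to the probability of takeover. The corrections above concern only lower-order terms, so the asymptotic conclusions of \cite[Section 4]{BBVT} remain valid.

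\end{document}
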